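# An Exact Uniqueness Condition for a Continuous-Time Resource Allocation Algorithm over Weight-Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how far the undirected-graph assumption can be relaxed in the uniqueness theorem of Fu, Xue, Jia and Qin for their Laplacian penalty algorithm. On a fixed strongly connected weight-balanced digraph, it is proved that the state solution is unique for all admissible convex problems if and only if there is one resource or the Laplacian is symmetric. In every other case, a problem with $C^1$ data is constructed whose solutions from one initial allocation stop at infinitely many different optimal allocations. Uniqueness then also fails for $C^1$ strongly convex costs. Furthermore, a sharp sensitivity bound is obtained in these cases for strongly convex costs with Lipschitz gradients, condition number $\kappa$ and inactive local constraints. The worst-case Hölder exponent of the dependence on the initial allocation, uniformly in time, is of exact order $1/\kappa$, whereas it equals one on undirected graphs.**

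***Index Terms*—Resource allocation, differential inclusion, weight-balanced digraph, nonuniqueness, sensitivity lower bound.**

## I. INTRODUCTION

In distributed resource allocation, $n$ agents divide fixed amounts of $d$ resources so as to minimize a sum of private convex costs. Fu, Xue, Jia and Qin [1] solve this problem by applying the graph Laplacian to subgradients of the costs and of a growing exact penalty. For connected undirected graphs, their Theorem 3.1 states that the state solution is unique, and their Theorem 4.2 shows that it converges to an optimal allocation. Thus the initial allocation determines the outcome, even when there are many optimal allocations.

The algorithm conserves the resources for all costs exactly when the graph is weight-balanced, so weight-balanced digraphs are the natural setting for an extension. For one resource and a fixed penalty, Cherukuri and Cortés [2] proved convergence to the optimal set on these digraphs. Gharesifard and Cortés [3] showed that directed edges can destabilize saddle-point dynamics. That obstruction is absent here, because a fixed penalized cost still decreases along every solution.

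However, descent does not imply uniqueness. The closest earlier counterexamples concern oblique reflection and dynamic complementarity problems. They are due to Mandelbaum [4], Bernard and El Kharroubi [5], Stewart [6], and Bass and Burdzy [7]. They use an external driving function, and for reflection in an orthant uniqueness holds whenever the reflection matrix is close to the identity (see [7]). The uniqueness theory for oblique subgradients in [8] assumes a symmetric matrix. These results do not settle the allocation problem, which has no external input, has a prescribed Laplacian, and has costs that separate over the agents.

The main results are as follows. The digraph is always fixed, strongly connected and weight-balanced.

- Uniqueness holds for all problems satisfying Assumption 2.1 if and only if $d=1$ or the Laplacian is symmetric (Corollary 4.1). With two resources, any nonzero asymmetry allows a continuum of solutions for suitable $C^1$ strongly convex costs (Theorem 4.1).
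- When $d\ge2$ and the Laplacian is nonsymmetric, the failure reaches the output. For a suitable problem, one initial allocation leads to infinitely many final allocations (Theorem 4.2).
- In the same cases, Lipschitz gradients do not restore Lipschitz dependence on the initial allocation uniformly in time. With condition number $\kappa$ and inactive constraints, the worst-case Hölder exponent is $\Theta(1/\kappa)$, with constants depending on the graph (Theorem 4.3).

The proofs first construct an unstable periodic linear system and then realize its coefficients as Hessians of convex costs along a trajectory. Interpolation by convex functions was used to obtain other counterexamples by Bolte and Pauwels [9].

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_1$ is the $\ell^1$ norm, and $e_i$ is the $i$th unit vector of $\mathbb R^n$. The semidefinite order is $\preceq$. Unnumbered positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. A periodic linear system is called *unstable* if its monodromy matrix, the transition matrix over one period, has spectral radius greater than one.

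## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Nonsmooth Analysis

Two standard facts are used freely [10]. First, an upper semicontinuous differential inclusion with nonempty compact convex values has local absolutely continuous solutions, which can be continued while they remain bounded. Second, if $F$ is finite and convex and $x$ is absolutely continuous, then for a.e. $t$ one has $\frac{d}{dt}F(x(t))=\langle u,\dot x(t)\rangle$ for all $u\in\partial F(x(t))$.

*Lemma 2.1:* ([11, Theorem 1.10], [12, Theorem 1.3]) Let $E\subset\mathbb R^2$, $F:E\to\mathbb R$ and $G:E\to\mathbb R^2$. Put
$$B(y,x)=F(y)-F(x)-\langle G(x),y-x\rangle .$$

1) If $E$ is compact, $G$ is continuous and $B(y,x)>0$ for all distinct $x,y\in E$, then $F$ has a convex $C^1$ extension to $\mathbb R^2$ whose gradient equals $G$ on $E$.
2) If $B(y,x)\ge\|G(y)-G(x)\|^2/(2K)$ for all $x,y\in E$, then $F$ has a convex extension to $\mathbb R^2$ whose gradient is $K$-Lipschitz and equals $G$ on $E$.

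### B. Graph Theory

Consider a strongly connected digraph on $n\ge2$ vertices with weights $a_{ij}\ge0$. Its Laplacian $L$ has off-diagonal entries $-a_{ij}$ and zero row sums. The digraph is assumed *weight-balanced*, meaning that the column sums also vanish.

Write $\mathbf L=L\otimes I_d$. Let $\Pi$ be the orthogonal projection onto $\{z\in\mathbb R^{nd}:\sum_iz_i=0\}$, and let $\lambda_2$ be the smallest positive eigenvalue of $(L+L^{\mathrm T})/2$. Then
$$\mathbf L=\mathbf L\Pi,\qquad \langle u,\mathbf Lu\rangle\ge\lambda_2\|\Pi u\|^2. \tag{1}$$
In particular, every proper principal submatrix of $L$ has a positive definite symmetric part. The next lemma shows that asymmetry survives a suitable Kron reduction [13] to three agents.

*Lemma 2.2:* Suppose $L\ne L^{\mathrm T}$. Then $n\ge3$, and the agents can be numbered so that, for $U=\{1,2,3\}$ and $V=\{4,\dots,n\}$, the matrix
$$\tilde L=L_{UU}-L_{UV}L_{VV}^{-1}L_{VU}$$
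has the following properties, where $\tilde L=L$ if $n=3$.

1) Its row and column sums vanish, and $u^{\mathrm T}\tilde Lu>0$ for nonconstant $u$.
2) Its off-diagonal entries $-\tilde a_{ij}$ are nonpositive, and $\tilde a_{13}<\tilde a_{31}$.

*Proof:* Call any agent 3, and delete its row and column to obtain $L'$. The zero row and column sums determine $L$ from $L'$, so $L'$ is nonsymmetric. Hence $(L')^{-1}$ has a nonsymmetric $2\times2$ principal submatrix. Call its indices 1 and 2. By block inversion, this submatrix is the inverse of the upper left $2\times2$ block of $\tilde L$. Thus $\tilde L$ is nonsymmetric.

For $\hat u=(u,-L_{VV}^{-1}L_{VU}u)$, one has $L\hat u=(\tilde Lu,0)$, and $\hat u$ is constant when $u$ is. This gives 1). Since $L_{VV}^{-1}=\int_0^\infty e^{-tL_{VV}}dt$ is entrywise nonnegative, $\tilde a_{ij}\ge0$. Finally, balance gives
$$\tilde a_{31}-\tilde a_{13}=\tilde a_{12}-\tilde a_{21}=\tilde a_{23}-\tilde a_{32}.$$
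This number is nonzero, and exchanging agents 1 and 2 changes its sign. ∎

### C. Problem Formulation

The problem considered in [1] is
$$\text{minimize } f(x)=\sum_{i=1}^nf^i(x_i)\quad\text{subject to }\sum_{i=1}^nx_i=b,\quad g_i(x_i)\le0, \tag{2}$$
where $x_i\in\mathbb R^d$ and each $g_i$ has finitely many components $g_{ij}$. Define
$$S_1=\Big\{x:\sum_ix_i=b\Big\},\qquad J(x)=\sum_{i,j}\max\{0,g_{ij}(x_i)\}.$$
The algorithm of [1] is
$$\dot x\in-\mathbf L\big(\partial f(x)+(t+1)^2\partial J(x)\big),\qquad x(0)\in S_1. \tag{3}$$
All assumptions of [1] on the problem data are retained.

*Assumption 2.1:* The functions $f^i$ and $g_{ij}$ are finite and convex, the sets $\{g_i\le0\}$ are bounded, and some $\hat x\in S_1$ satisfies all inequality constraints strictly.

The positive cases follow from standard arguments: the weighted norm used in [1], and the $\ell^1$ estimate for flow systems (compare [14]).

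*Proposition 2.1:* Under Assumption 2.1, solutions of (3) exist and extend to $[0,\infty)$. If $L=L^{\mathrm T}$ or $d=1$, any two solutions satisfy
$$\|x(t)-y(t)\|\le C\|x(0)-y(0)\|,\qquad t\ge0,$$
where $C$ depends only on $L$.

*Proof:* Since $f$ has an affine minorant, for large $C$,
$$\mathcal E:=f(x)+(t+1)^2J(x)+C(1+\|x\|^2)\ge(t+1)^2J(x)+\|x\|^2.$$
By (1), $\dot{\mathcal E}\le-c\|\dot x\|^2+2\mathcal E+2C\|x\|\|\dot x\|\le C'\mathcal E$. This excludes finite escape time.

For two solutions, $z=x-y$ satisfies $\dot z=-\mathbf Lw$, where $\langle z_i,w_i\rangle\ge0$ by monotonicity. If $L$ is symmetric, its pseudoinverse gives
$$\tfrac{d}{dt}\,z^{\mathrm T}\mathbf L^+z=-2\langle z,w\rangle\le0.$$
If $d=1$, put $s_i=\operatorname{sgn}z_i$ when $z_i\neq0$, and $s_i=\operatorname{sgn}w_i$ otherwise. Since $\dot z_i=0$ a.e. on $\{z_i=0\}$,
$$\tfrac{d}{dt}\|z\|_1=\sum_is_i\dot z_i\le-\sum_iL_{ii}|w_i|+\sum_{i\ne j}a_{ij}|w_j|=0 .$$
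Equivalence of norms on the zero-sum subspace completes the proof. ∎

## III. CONSTRUCTION OF THE COUNTEREXAMPLES

In this section $d=2$, $L\neq L^{\mathrm T}$, and the agents are numbered as in Lemma 2.2.

### A. An Unstable Periodic System

The difference of two nearby solutions approximately follows a linear system whose coefficients are the local Hessians. In the system below, a perturbation of the second resource travels around a loop. Asymmetry produces a gain on each circuit, and agent 3 stores this gain in its first coordinate, much like an energy tank in passivity-based control.

*Lemma 3.1:* There are smooth, 4-periodic, symmetric $2\times2$ matrices $P_1(\tau),P_2(\tau),P_3(\tau)$ such that $P_1,P_2$ are positive multiples of $\operatorname{diag}(0,1)$, $P_3$ is positive definite, and the following system is unstable:
$$\frac{dz}{d\tau}=-(\tilde L\otimes I_2)\operatorname{diag}(P_1,P_2,P_3)\,z. \tag{4}$$

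*Proof:* It suffices to find bounded, piecewise continuous, positive semidefinite matrices of this form. Indeed, one can then mollify them and add small multiples of $\operatorname{diag}(0,1)$ or $I_2$, because the monodromy matrix depends continuously on the coefficients in $L^1$.

Write $z_i=(\alpha_i,\zeta_i)^{\mathrm T}$, and let $\omega_i$ be the second component of $P_iz_i$. Put
$$\ell=\tilde L_{33}>0,\qquad\beta=\tilde a_{13}/\ell,\qquad\gamma=\tilde a_{31}/\ell,\qquad \nu=\tilde L_{11}-\beta\gamma\ell .$$
Then $0\le\beta<\gamma\le1$. Also $\nu=u^{\mathrm T}\tilde Lu>0$ for $u=(1,0,\gamma)^{\mathrm T}$.

On the plane $\sum_i\zeta_i=0$, use the coordinates $s=\zeta_1+\beta\zeta_3$ and $r=\zeta_3$. The equation $\zeta'=-\tilde L\omega$ becomes
$$s'=\nu(\omega_2-\omega_1),\qquad r'=\ell\big(\gamma\omega_1+(1-\gamma)\omega_2-\omega_3\big). \tag{5}$$

Fix $\theta\in(\beta,\gamma)$, and let $\rho\in[1,3/2]$. Let $(s,r)$ move linearly, in four legs of unit duration, through
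$$\Big(1,\frac{-1}{1-\theta}\Big),\quad\Big(2,\frac{-2}{1-\theta}\Big),\quad\Big(2,\frac2\theta\Big),\quad\Big(\rho,\frac\rho\theta\Big),\quad\Big(\rho,\frac{-\rho}{1-\theta}\Big).$$
Take $\omega_2=1/\nu$ on the first leg and $\omega_1=(2-\rho)/\nu$ on the third leg. All other values of $\omega_1,\omega_2$ are zero. The first equation of (5) then holds, and the second defines $\omega_3$.

On the first leg, $\zeta_2=s(\theta-\beta)/(1-\theta)>0$. On the third leg, $\zeta_1=s(\theta-\beta)/\theta>0$. For $i=1,2$ we may therefore take $P_i=\operatorname{diag}(0,\omega_i/\zeta_i)$ where $\omega_i\ne0$, and $P_i=0$ elsewhere.

It remains to construct $P_3$. Let $W=\int_0^4\omega_3r\,d\tau$, which is continuous in $\rho$. At $\rho=1$ the path is closed, so $\int_0^4 rr'\,d\tau=0$ and
$$W=\frac{3}{2\nu}\Big(\frac\gamma\theta-\frac{1-\gamma}{1-\theta}\Big)>0. \tag{6}$$
For $\rho>1$ close to 1, define $\alpha_3>0$ by
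$$\alpha_3(\tau)^2=\frac{\ell W}{\rho^2-1}+2\ell\int_0^\tau\Big(\omega_3r-\frac W8\Big)d\tau' . \tag{7}$$
The right side is positive, because its first term tends to infinity as $\rho\downarrow1$ while the integral stays bounded. Moreover, $\alpha_3(4)^2=\alpha_3(0)^2+\ell W=\rho^2\alpha_3(0)^2$.

Set $w_3=(-\alpha_3'/\ell,\omega_3)^{\mathrm T}$. By (7), $\langle w_3,z_3\rangle=W/8$. Hence $P_3=8w_3w_3^{\mathrm T}/W$ is positive semidefinite and satisfies $P_3z_3=w_3$.

The variables $(\alpha_3,\zeta_1,\zeta_2,\zeta_3)$ form a closed subsystem of (4). We have constructed a nonzero solution of this subsystem that is multiplied by $\rho$ over $[0,4]$. After periodic extension of the $P_i$, the monodromy matrix therefore has the eigenvalue $\rho>1$. ∎

To include the other agents, choose $q\in\mathbb R^n$ with $Lq=e_1-e_2$. Since $q_1-q_2=q^{\mathrm T}Lq>0$, adding a constant vector arranges that $q_1>0>q_2$ and that no $q_j$ vanishes.

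*Lemma 3.2:* There are smooth, 4-periodic, symmetric positive definite matrices $P_4,\dots,P_n$ such that $z'=-\mathbf LP(\tau)z$ is unstable, where $P=\operatorname{diag}(P_1,\dots,P_n)$. They can be chosen so that
$$\pi_jP_j(\tau)\binom10=\binom{k(\tau)q_j}{m(\tau)},\qquad j\ge3, \tag{8}$$
for smooth 4-periodic functions $k>0$ and $m$, and constants $\pi_j$ with $\pi_jq_j>0$.

*Proof:* Let $Y_j=\operatorname{diag}(1,1/q_j)$ and $G=Y_3^{-1}P_3Y_3^{-1}$, and let $(k,m)^{\mathrm T}$ be the first column of $G$. Put $\pi_3=q_3$. For $j\ge4$ and a large number $M$, put
$$P_j=MY_jGY_j,\qquad\pi_j=q_j/M.$$
Then (8) holds. If $n=3$, instability is Lemma 3.1.

For $n>3$, use the coordinates $(y,z_V)$, where $y=z_U-\mathbf L_{UV}\mathbf L_{VV}^{-1}z_V$. With constants independent of $M$,
$$y'=-(\tilde L\otimes I_2)P_Uz_U=-(\tilde L\otimes I_2)P_Uy+O(\|z_V\|).$$
The matrix $Q=P_V/M$ is independent of $M$ and uniformly positive definite. For $Z=z_V^{\mathrm T}Qz_V$ and large $M$,
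$$\begin{aligned}Z'&=z_V^{\mathrm T}Q'z_V-2M(Qz_V)^{\mathrm T}\mathbf L_{VV}Qz_V-2(Qz_V)^{\mathrm T}\mathbf L_{VU}P_Uz_U\\&\le-cMZ+CM^{-1}\|y\|^2 .\end{aligned}$$
For initial data of norm one, Gronwall's inequality bounds $\|y\|^2+Z$ on $[0,4]$ uniformly in $M$. It follows that $Z(\tau)\le C(e^{-cM\tau}+M^{-2})$.

Consequently, as $M\to\infty$, the monodromy matrix in these coordinates tends to $\operatorname{diag}(\Phi,0)$, where $\Phi$ is the monodromy matrix of (4). Any sufficiently large $M$ gives instability. ∎

### B. Realization by Convex Costs

Fix these data. Put $\pi_1=0$ and $\pi_2=-\sum_{j\ge3}\pi_j$, and choose $p$ with $Lp=-\pi$. For a small $\varepsilon>0$, two time scales are used.

| Case | Interval $I$ | $\delta(t)$ | $\tau(t)$ |
|---|---|---|---|
| (a) | $(0,1]$ | $t$ | $\varepsilon^{-1}\ln t$ |
| (b) | $[-1,\infty)$ | $e^{-t}$ | $t/\varepsilon$ |

Case (a) places infinitely many periods immediately after $t=0$ and will give nonuniqueness. Case (b) will give the sensitivity bound. In both cases, $\varepsilon\delta\dot\tau=|\dot\delta|$ and $\dot\tau\ge1/\varepsilon$.

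Define scalar functions $v,\mu$ and a vector function $\sigma$ by
$$\dot v=-|\dot\delta|k(\tau),\qquad\dot\mu=|\dot\delta|m(\tau),\qquad\dot\sigma=v(e_1-e_2)+\varepsilon\delta\pi .$$
In Case (a), take $v(1)=1$, $\mu(1)=0$ and $\sigma(0^+)=0$. In Case (b), let all three vanish at infinity. The reference trajectory and its prescribed gradients are
$$\bar x_i=(\sigma_i,0)^{\mathrm T},\qquad\bar u_i=(-vq_i+\varepsilon\delta p_i,\ \mu)^{\mathrm T}.$$
By construction, $\dot{\bar x}=-\mathbf L\bar u$ and $\sum_i\bar x_i=0$.

Uniformly in $\varepsilon$, one has $v\asymp|\dot\delta|\ge\delta$. Thus, for small $\varepsilon$ and all $t\in I$,
$$q_i\dot\sigma_i>0,\qquad\langle\bar u_i,\dot{\bar x}_i\rangle<0. \tag{9}$$

Let $H_i(t)$ be the symmetric matrix with first column $\dot{\bar u}_i/\dot\sigma_i$ and lower right entry $\dot\tau\,(P_i)_{22}(\tau)$. With $\pm$ denoting the sign of $\dot\delta$, direct differentiation and (8) give
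$$\begin{aligned}H_j&=\dot\tau\Big(P_j\pm\varepsilon\frac{p_j}{\pi_j}\operatorname{diag}(1,0)\Big),&&j\ge3,\\ H_i&=\dot\tau P_i+R_i,\qquad R_i=\frac{|\dot\delta|}{\dot\sigma_i}\begin{pmatrix}kq_i\pm\varepsilon p_i&m\\m&0\end{pmatrix},&&i=1,2.\end{aligned} \tag{10}$$
Uniformly for small $\varepsilon$, the matrices $R_i$ are bounded and their upper left entries have a positive lower bound.

Put $D_i=\operatorname{diag}(1,\dot\tau)$ for $i=1,2$, and $D_j=\dot\tau I_2$ for $j\ge3$. For $i=1,2$, the off-diagonal entries of $D_i^{-1/2}H_iD_i^{-1/2}$ are $O(\sqrt\varepsilon)$. Hence there are $c_1,C_1>0$, independent of small $\varepsilon$, such that
$$c_1D_i\preceq H_i\preceq C_1D_i,\qquad i=1,\dots,n. \tag{11}$$
From now on, unnumbered constants may depend on $\varepsilon$.

*Lemma 3.3:* For every sufficiently small $\varepsilon$, there are strongly convex functions $F_i\in C^1(\mathbb R^2)$ with $\nabla F_i(\bar x_i(t))=\bar u_i(t)$ on $I$ and with the following properties.

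1) In Case (a), for $0<t\le1/2$, the function $F_i$ is smooth on the ball of radius $ct^4$ about $\bar x_i(t)$. Its third derivatives there are $O(t^{-4})$, and $\nabla^2F_i(\bar x_i(t))=H_i(t)$.
2) In Case (b), the same holds for $t\ge0$, with radius $ce^{-t}$ and bound $O(e^t)$. Moreover, $F_i$ is $(c_1/4)$-strongly convex and $\nabla F_i$ is $(C_2/\varepsilon)$-Lipschitz, where $C_2$ is independent of $\varepsilon$.

*Proof:* Fix $i$. By (9), $s=\sigma_i(t)$ can be used as a parameter. Define $\phi,\psi,h$ by $(\phi'(s),\psi(s))^{\mathrm T}=\bar u_i(t)$ and $h(s)=(H_i)_{22}(t)$, and set
$$F_i(s,\xi)=\phi(s)+\psi(s)\xi+\tfrac12h(s)\xi^2 .$$
This function has the required gradient and Hessian on $\xi=0$. We restrict it to a thin set and then extend it.

Let $N=2$ in Case (a) and $N=1$ in Case (b). By (10), $H_i/\dot\tau$ is bounded, as is each of its $\tau$-derivatives. Also, $d\sigma_i/d\tau$ equals $e^{a\tau}$ times a function that is bounded, bounded away from zero, and has bounded $\tau$-derivatives. Here $a=\varepsilon$ for $i\le2$ and $a=2\varepsilon$ for $i\ge3$ in Case (a), while $a=-\varepsilon$ in Case (b). Therefore $|s|\asymp e^{a\tau}$, and the chain rule gives
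$$\Big\|\frac{d^jH_i}{ds^j}\Big\|\le C\dot\tau|s|^{-j}\le C|s|^{1-N-j},\qquad0\le j\le3. \tag{12}$$
The entries of $H_i$ are $\phi'',\psi',h$. Thus, for $0<\eta\le1$ and $|\xi|\le4\eta|s|^N$,
$$\|\nabla^2F_i(s,\xi)-H_i\|\le C\eta,\qquad\|\nabla^3F_i(s,\xi)\|\le C|s|^{-N}. \tag{13}$$
Choose $\eta$ so small that the first bound is at most $c_1/4$, and put
$$E=\{(s,\xi):s\in\sigma_i(I),\ |\xi|\le\eta|s|^N\}.$$
Since $|s|\ge ct^2$ in Case (a) and $|s|\asymp e^{-t}$ in Case (b), the set $E$ contains the stated balls, and (13) gives the derivative bounds.

*Extension in Case (a).* Take $x=(s,\xi)$ and $y=(\tilde s,\tilde\xi)$ in $E$, and let $r=\max\{|s|,|\tilde s|\}$. Form $B$ from $F_i$ and $\nabla F_i$.

If $|s-\tilde s|\le r/2$, then (13) holds on the segment $[x,y]$. By (11), $B(y,x)\ge c\|y-x\|^2$.

If $|s-\tilde s|>r/2$, then (12) and the boundedness of $\psi$ give, at both points,
$$F_i=\phi+O(\eta r^2),\qquad\partial_sF_i=\phi'+O(\eta r),\qquad\partial_\xi F_i=\psi+O(\eta r).$$
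Since $\phi''\ge c_1$, a sufficiently small $\eta$ gives
$$B(y,x)\ge\tfrac12c_1(s-\tilde s)^2-C\eta r^2\ge c\|y-x\|^2 .$$

The limit $\bar u_i(0^+)$ exists. Hence $F_i$, its gradient and this inequality extend continuously to the compact set $E\cup\{0\}$. Subtract $c\|\cdot\|^2/2$, apply part 1) of Lemma 2.1, and add the quadratic back.

*Extension in Case (b).* Now $E$ is convex and $D_i$ is constant, with $I_2\preceq D_i\preceq\varepsilon^{-1}I_2$. On $E$, the Hessian of $\tilde F=F_i-c_1\|\cdot\|^2/8$ lies between $c_1D_i/2$ and $C_1D_i$. Forming $B$ from $\tilde F$, and writing $\Delta=(y-x)^{\mathrm T}D_i(y-x)$, we get
$$B(y,x)\ge c_1\Delta/4,\qquad\|\nabla\tilde F(y)-\nabla\tilde F(x)\|^2\le C_1^2\Delta/\varepsilon .$$
Apply part 2) of Lemma 2.1 with $K=2C_1^2/(c_1\varepsilon)$, and add the quadratic back. ∎

## IV. NONUNIQUENESS AND SENSITIVITY ANALYSIS

Write $F(x)=\sum_iF_i(x_i)$ and $H=\operatorname{diag}(H_1,\dots,H_n)$. The reference trajectory solves
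$$\dot x=-\mathbf L\nabla F(x). \tag{14}$$
By (10), $H=\dot\tau P^\varepsilon(\tau)+R(t)$, where $P^\varepsilon=P+O(\varepsilon)$ is 4-periodic. In Case (a), take the bounded matrix $R=\operatorname{diag}(R_1,R_2,0,\dots,0)$. In Case (b), $e^tv(t)$ is 4-periodic in $\tau$, so $\varepsilon R_1$ and $\varepsilon R_2$ can be included in $P^\varepsilon$, and $R=0$.

Let $\rho_\varepsilon$ be the spectral radius of the monodromy matrix of $z'=-\mathbf LP^\varepsilon z$. By Lemma 3.2 and continuity, there is $c_2>0$, independent of small $\varepsilon$, such that
$$\Lambda:=\frac{\ln\rho_\varepsilon}{4\varepsilon}\ge\frac{c_2}{\varepsilon}. \tag{15}$$
Let $\Psi$ be the transition matrix of this system, expressed in the time $t$. Floquet theory gives a real solution $z^0$, defined for all real $\tau$, and the bounds
$$ce^{\Lambda\varepsilon\tau}\le\|z^0\|\le e^{\Lambda\varepsilon\tau},\qquad\|\Psi(t,t')\|\le Ce^{(\Lambda+1/2)\varepsilon(\tau(t)-\tau(t'))}\quad(t\ge t'). \tag{16}$$
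If a dominant eigenvalue is nonreal, take $z^0$ in its real invariant plane, where the monodromy matrix is similar to a scaled rotation. The sum $\sum_iz_i^0$ is constant and tends to zero as $\tau\to-\infty$, so it vanishes.

All examples below have $b=0$ and are written for $d=2$. For $d>2$, add half the squared norm of the extra coordinates to each strongly convex function, and keep those coordinates at zero.

*Theorem 4.1:* Let the digraph be strongly connected and weight-balanced, with $L\ne L^{\mathrm T}$, and let $d\ge2$. There is a problem satisfying Assumption 2.1, with $C^1$ strongly convex costs, for which (3) has a continuum of solutions from one strictly feasible initial point.

*Proof:* Use Case (a), with $\varepsilon$ so small that $\Lambda\ge5$. Here $e^{\varepsilon\tau}=t$. Substituting $x=\bar x+z$ in (14) gives
$$\dot z=-\dot\tau\mathbf LP^\varepsilon z+\mathcal R(t,z),\qquad \mathcal R=-\mathbf L\big(\nabla F(\bar x+z)-\bar u-\dot\tau P^\varepsilon z\big).$$
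We have $\mathcal R(t,0)=0$. By Lemma 3.3 and the boundedness of $R$, the map $\mathcal R(t,\cdot)$ is Lipschitz on $\|z\|\le ct^4$, uniformly for $0<t\le1/2$.

For $\vartheta\in[0,1/2]$, consider the classical integral equation of asymptotic integration,
$$z(t)=\vartheta z^0(t)+\int_0^t\Psi(t,t')\mathcal R(t',z(t'))\,dt' .$$
Work with continuous functions on $(0,T]$ and the norm $\sup_t t^{-\Lambda}\|z(t)\|$. For small $T$, functions in the closed unit ball satisfy $\|z(t)\|\le ct^4$. By (16) and
$$\int_0^t(t/t')^{\Lambda+1/2}(t')^\Lambda dt'=2t^{\Lambda+1},$$
the right side has Lipschitz constant at most $CT\le1/2$ and maps this ball into itself. Its fixed point $z^\vartheta$ satisfies
$$\|z^\vartheta(t)\|\le2\vartheta t^\Lambda,\qquad\|z^\vartheta(t)-\vartheta z^0(t)\|\le C\vartheta t^{\Lambda+1}. \tag{17}$$
Thus $x^\vartheta=\bar x+z^\vartheta$ solves (14) with $x^\vartheta(0)=0$. Letting $t\downarrow0$ in (16) and (17) shows that different values of $\vartheta$ give different solutions.

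By (1), these solutions extend globally inside the compact set $\{F\le F(0)\}$. Take $f^i=F_i$ and $g_i=\|x_i\|^2-r_0^2$, with $r_0$ so large that all $g_i$ are negative on this set. Assumption 2.1 holds with $\hat x=0$. Along the solutions $\partial J=\{0\}$, so they solve (3). ∎

The optimum in Theorem 4.1 is unique. When it is not, the final allocation itself can be undetermined.

*Theorem 4.2:* Under the hypotheses on $L$ and $d$ in Theorem 4.1, there is a problem satisfying Assumption 2.1 for which solutions of (3) from one initial point stop in finite time at infinitely many different optimal solutions. The problem can be chosen in either of two forms:

1) the costs are zero, and each agent has one $C^1$ strongly convex constraint;
2) the costs are nonsmooth and convex, and the local constraints are strictly satisfied along these solutions.

*Proof:* The solutions of Theorem 4.1 will be stopped near a time at which their second coordinates differ.

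*Step 1: Choice of the time.* Let $\alpha^\vartheta,\zeta^\vartheta\in\mathbb R^n$ collect the first and second coordinates of the fixed point $z^\vartheta$, for $\vartheta>0$. Let $\alpha,\zeta$ collect those of the Floquet solution in (16). Then
$$\dot\alpha=-LA(t)\alpha+O(\|\zeta\|/t),$$
where $A(t)$ is diagonal and nonnegative. The matrix $-LA(t)$ has nonnegative off-diagonal entries and zero column sums, so its transition matrices are column stochastic. Since $\alpha(0^+)=0$,
$$\|\alpha(t)\|_1\le C\int_0^t\|\zeta(t')\|\,\frac{dt'}{t'} .$$
If $\zeta=o(t^\Lambda)$, then also $\alpha=o(t^\Lambda)$, contrary to (16). Hence $\limsup_{t\downarrow0}t^{-\Lambda}\|\zeta(t)\|>0$. By (17), there is a fixed $t_1\in(0,T)$ such that
$$\|\zeta^\vartheta(t_1)\|\ge c\vartheta,\qquad0<\vartheta\le1/2. \tag{18}$$

*Step 2: The constraints.* Define
$$g_i(s,\xi)=F_i(s,\xi)-F_i(\bar x_i(t_1))-\mu(t_1)\xi .$$
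These functions are $C^1$ and strongly convex. By (9), $g_i(\bar x_i(t))$ has a negative derivative on $(0,1]$, and it vanishes at $t_1$. Thus $\hat x=\bar x(1)$ is a Slater point, and $g_i(\bar x_i(t))\ge c(t_1-t)$ on $[0,t_1]$.

Let $\vartheta$ be small. By (17), all $g_i(x_i^\vartheta(t))$ are positive up to $t_\vartheta=t_1-C\vartheta$, for a suitable $C$. The common linear term in the $g_i$ contributes a gradient that $\mathbf L$ annihilates. Therefore, on $[0,t_\vartheta]$, the curve $x^\vartheta$ solves
$$\dot y\in-\mathbf L\,\partial J(y). \tag{19}$$
Continue it from $t_\vartheta$ by any solution of (19). Since $J$ is nonincreasing, the state and its speed are bounded uniformly in $\vartheta$.

*Step 3: Stopping.* We use the Slater argument of [1, Theorem 4.1]. Suppose $J(y)>0$ and $u\in\partial J(y)$. Then $u_i=\theta_i\nabla g_i(y_i)$ with $\theta_i\in[0,1]$. Here $\theta_i=0$ if $g_i(y_i)<0$, and at least one $\theta_i$ equals 1. Convexity gives
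$$\langle\Pi u,y-\hat x\rangle=\langle u,y-\hat x\rangle\ge\min_i|g_i(\hat x_i)|>0.$$
So $\|\Pi u\|\ge c$, and (1) gives $\frac{d}{dt}J(y)\le-c$. Since $J(y(t_\vartheta))=O(\vartheta)$, the solution reaches a point $y^\vartheta_\infty$ with $J=0$ after a further time $O(\vartheta)$. Keep it constant afterwards, which is allowed because $0\in\partial J(y^\vartheta_\infty)$.

*Step 4: Separation of the limits.* Both this last part of $y$ and the arc $x^\vartheta|_{[t_\vartheta,t_1]}$ last a time $O(\vartheta)$ and stay within $O(\vartheta)$ of $\bar x(t_1)$. Each $g_i$ is smooth near $\bar x_i(t_1)$, and $\partial_\xi g_i(\bar x_i(t_1))=0$. Along either arc, the second coordinates therefore have speed $O(\vartheta)$ and change by $O(\vartheta^2)$.

Hence the second coordinates of $y_\infty^\vartheta$ equal $\zeta^\vartheta(t_1)+O(\vartheta^2)$. By (18), for all small $\vartheta>0$,
$$c\vartheta\le\|y_\infty^\vartheta-\bar x(t_1)\|\le C\vartheta .$$
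Thus infinitely many different limits occur.

For form 1), take $f=0$. Then $t\mapsto y\big(((t+1)^3-1)/3\big)$ solves (3), and its feasible limit is optimal. For form 2), use $\max\{0,g_i\}$ as the costs and large balls as the local constraints. Then $y$ itself solves (3), and its limit has the optimal cost zero. ∎

Proposition 2.1 and Theorem 4.2 give the exact condition.

*Corollary 4.1:* For a strongly connected weight-balanced digraph and $d\ge1$, the following are equivalent.

1) For every problem satisfying Assumption 2.1 and every $x(0)\in S_1$, (3) has a unique solution.
2) For every such problem, no two solutions from the same initial point converge to different points.
3) Either $d=1$ or $L=L^{\mathrm T}$.

Next, consider problems satisfying Assumption 2.1 whose costs are 1-strongly convex with $\kappa$-Lipschitz gradients. Let $X$ be a sublevel set of $f|_{S_1}$ on which all local constraints are strict. It is compact and invariant, and on it (3) is the Lipschitz equation $\dot x=-\mathbf L\nabla f(x)$.

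Define $\chi(\kappa)$ as the supremum of the exponents $\chi\in(0,1]$ with the following property. For every such problem and every such $X$, there is a constant $C$ such that all solutions starting in $X$ satisfy
$$\sup_{t\ge0}\|x(t)-y(t)\|\le C\|x(0)-y(0)\|^\chi. \tag{20}$$
By Proposition 2.1, $\chi(\kappa)=1$ when $d=1$ or $L=L^{\mathrm T}$.

*Theorem 4.3:* Under the hypotheses on $L$ and $d$ in Theorem 4.1, there is $C_L$, depending only on $L$, such that
$$\frac{\lambda_2}{\lambda_2+\kappa\|L\|}\le\chi(\kappa)\le\frac{C_L}{\kappa},\qquad\kappa\ge1 .$$

*Proof:* Let $x^*$ minimize $f$ on $S_1$. Strong convexity gives
$$\|\Pi\nabla f(x)\|^2\ge2\big(f(x)-f(x^*)\big)\ge\|x-x^*\|^2,\qquad x\in S_1.$$
By (1), solutions in $X$ satisfy $\|x(t)-x^*\|\le Ce^{-\lambda_2t}$. Together with Gronwall's inequality, this yields
$$\|x(t)-y(t)\|\le\min\big\{e^{\kappa\|L\|t}\|x(0)-y(0)\|,\ Ce^{-\lambda_2t}\big\}.$$
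Take the geometric mean with weight $\lambda_2/(\lambda_2+\kappa\|L\|)$ on the first term. The exponentials cancel, which proves the left inequality.

For the right inequality, it suffices to treat large $\kappa$, since $\chi(\kappa)\le1$. Use Case (b) with $\varepsilon=4C_2/(c_1\kappa)$. The costs $f^i=(4/c_1)F_i$ are 1-strongly convex with $\kappa$-Lipschitz gradients. Take
$$X=\{x\in S_1:F(x)\le F(\bar x(0))+1\},$$
and use large balls as local constraints. The factor $4/c_1$ only rescales time, so we may work with (14). Here $\varepsilon\tau=t$.

For small $\vartheta>0$, let $x$ start at $\bar x(0)+\vartheta z^0(0)\in X$, with $z^0$ as in (16), and put $z=x-\bar x$. Fix a small $c_*>0$, and define $t_*$ by $\vartheta e^{(\Lambda+1)t_*}=c_*$.

As long as $t\le t_*$ and $\|z(t)\|\le2\vartheta e^{\Lambda t}$, we have $\|z(t)\|\le2c_*e^{-t}$. Lemma 3.3 then bounds the error of linearization by $Ce^t\|z\|^2$. Variation of constants and (16) give
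$$\begin{aligned}\|z(t)-\vartheta z^0(t)\|&\le C\vartheta^2\int_0^te^{(\Lambda+1/2)(t-t')}e^{(2\Lambda+1)t'}dt'\\&\le C\vartheta^2e^{(2\Lambda+1)t}\le Cc_*\vartheta e^{\Lambda t}.\end{aligned}$$
For small $c_*$, the last expression is at most $\vartheta\|z^0(t)\|/2$. By continuity, the estimates therefore hold up to $t_*$, and
$$\|z(t_*)\|\ge c\vartheta e^{\Lambda t_*}\ge c\,\vartheta^{1/(\Lambda+1)},\qquad\|z(0)\|\le\vartheta .$$
Letting $\vartheta\downarrow0$ shows that (20) fails for every $\chi>1/(\Lambda+1)$. By (15), $1/(\Lambda+1)\le4C_2/(c_1c_2\kappa)$. ∎

In particular, for large $\kappa$ the constructed flow converges exponentially, yet it is not nonexpansive in any metric on $X$ that is bi-Lipschitz equivalent to the Euclidean one.

## V. EXAMPLES

*Example 1:* Consider the directed cycle $a_{12}=a_{23}=a_{31}=1$, with all other weights zero. In Lemma 3.1, $\ell=\nu=\gamma=1$ and $\beta=0$. For $\theta=1/2$, the path has vertices
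$$(1,-2),\quad(2,-4),\quad(2,4),\quad(\rho,2\rho),\quad(\rho,-2\rho).$$
Since $\omega_3=\omega_1-r'$, integration gives $W=6-3\rho^2$. For $\rho^2=9/8$, formula (7) gives $\alpha_3(0)^2=21$ and $\alpha_3^2\ge21-12-21/8>0$ throughout the period. Before mollification, the perturbation therefore grows by the factor $\sqrt{9/8}$ in each period. On this cycle, (3) has unique solutions for one resource, while Theorems 4.1–4.3 apply for two.

*Example 2:* Take $a_{12}=a_{23}=a_{31}=1+\epsilon$ and $a_{21}=a_{32}=a_{13}=1$. For $\epsilon=0$, this is an undirected triangle covered by [1]. For every $\epsilon>0$,
$$\gamma-\beta=\frac{\epsilon}{2+\epsilon}>0,$$
so the gain (6) is positive and Theorems 4.1–4.3 apply for $d\ge2$. Bidirectional links with almost equal weights are therefore not enough for uniqueness.

## VI. CONCLUSIONS

Among strongly connected weight-balanced digraphs, the uniqueness theorem of [1] extends to every graph when there is one resource, and to no graph with a nonsymmetric Laplacian when there are two or more. In the latter case, the initial allocation need not determine the final one. For strongly convex costs with Lipschitz gradients and inactive constraints, the same mechanism reduces the worst-case Hölder exponent from one to order $1/\kappa$.

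The counterexamples depend on the graph, and they concern uniqueness and sensitivity rather than failure of convergence. Their Hessians oscillate infinitely often. Whether semialgebraic data can produce nonuniqueness is not decided here.
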